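\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of conditions for strict dissipativity]{A short proof of conditions for strict dissipativity of generalized linear-quadratic problems on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gr\"une, Muff and Schaller linked strict pre-dissipativity of a generalized linear-quadratic problem with boundedly invertible generator to ellipticity of a Lyapunov-like form. We give a short proof in which both implications are read off from one expansion of the dissipation inequality. The linear part of this expansion is removed by a change of sign in one direction and by an explicit formula in the other. As in the earlier proofs, the quadratic part of the storage function is rescaled when all controls are admitted, and a scalar example shows that this cannot be avoided. We also derive ellipticity from exponential detectability by completing a square, and show that for a boundedly invertible generator the resulting storage function is bounded from below.

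\smallskip
\noindent\textbf{Keywords.} strict dissipativity, linear-quadratic optimal control, infinite-dimensional system, storage function, Lyapunov inequality, detectability
\end{abstract}

\maketitle

\section{Introduction}

A control system is dissipative in the sense of Willems \cite{Will72} if some function of its state, the storage function, never grows faster than a prescribed supply rate. In optimal control the supply rate is the excess of the stage cost over its value at an equilibrium. Strict dissipativity asks for a margin in this balance that is positive away from the equilibrium. It is a standard hypothesis in economic model predictive control \cite{AnAR12} and in turnpike theory \cite{DGSW14,GruM16}, so one would like to recognize it from the data of a problem.

For finite-dimensional linear dynamics and a cost with quadratic and linear terms, this can be done with a matrix inequality of Lyapunov type, see \cite{DGSW14,GruG18,GruG21}. Gr\"une, Muff and Schaller \cite[Section~3]{GrMS21} carried the criterion over to Hilbert spaces, for generators $A$ with $0\in\rho(A)$. They obtain the equilibrium from an existence theorem for an auxiliary minimization problem, take a Lagrange multiplier, and estimate the Hessian of the Lagrangian. In \cite[Section~4]{GrMS21} they verify the criterion for exponentially detectable systems that admit a suitable orthogonal spectral decomposition.

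The closest work to ours, and the simplest earlier treatment we know, is due to Gr\"une, Philipp and Schaller \cite{GrPS22}. Their Theorem~11 needs only that $[A\ B]$ has closed range, where $B$ is the control operator. Its proof first shows that pre-dissipativity forces a system of adjoint equations. It then solves the steady state problem by compressing the cost to $\ker[A\ B]$ and proving the compression invertible, and finds the multiplier with the closed range theorem. Their Theorem~17 removes the spectral assumptions from the detectability result, using the spectral measure of the state weight and a Schur complement.

This note proves the theorem of \cite{GrMS21} without these steps. We expand the dissipation inequality at an equilibrium into a quadratic and a linear part. For necessity, averaging over two opposite directions cancels the linear part, so no optimality condition has to be derived. For sufficiency, we write down an equilibrium and a vector for which the linear part vanishes. This does not involve the Lyapunov inequality, and the only existence result it uses is that a bounded self-adjoint elliptic operator is invertible. What remains is the rescaling estimate for the quadratic part. That estimate is not new: the rescaling is used in \cite{GrMS21} and its finite-dimensional predecessors, and we carry it out essentially as in \cite[proof of Theorem~9]{GrPS22}. The detectability result, again without spectral assumptions, then takes one more completed square.

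One point of formulation needs care. The theorem in \cite{GrMS21} is printed with the same operator $P$ in the Lyapunov inequality and in the storage function, whereas its proof produces a storage function with $\gamma P$ for a small $\gamma>0$. The factor is explicit in \cite{GrPS22}. If all controls are admitted, the statement without it is false. We prove the rescaled statement for all controls, prove the unscaled equivalence with the control held at its equilibrium value, and determine exactly when the factor can be dropped.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:ell} contains the main theorem and its complete proof, and Section~\ref{sec:det} treats detectability. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} sums up.

\section{Problem setting}\label{sec:setting}

Let $X$, $U$ and $Y$ be real Hilbert spaces. Complex spaces are covered by taking real parts of all inner products. Let $A:D(A)\subset X\to X$ generate a strongly continuous semigroup, and let $B\in L(U,X)$, $C\in L(X,Y)$, $Q=C^*C$, $s\in X$ and $v\in U$. Let $R\in L(U,U)$ satisfy $\langle u,Ru\rangle\ge c_R\|u\|^2$ for all $u\in U$, where $c_R>0$. With the stage cost
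\[
\ell(x,u)=\langle x,Qx\rangle+\langle u,Ru\rangle+\langle s,x\rangle+\langle v,u\rangle
\]
we associate the optimal control problem
\begin{equation}\label{OCP}
\min_{u\in L_2(0,T;U)}\int_0^T\ell(x(t),u(t))\,dt,\qquad \dot x=Ax+Bu,\quad x(0)=x_0 .
\end{equation}
Replacing $R$ by $\frac12(R+R^*)$ does not change $\ell$, so we take $R$ to be self-adjoint. An \emph{equilibrium} is a pair $(x_e,u_e)\in D(A)\times U$ with $Ax_e+Bu_e=0$. The condition $0\in\rho(A)$ means that $A$ has an inverse $A^{-1}\in L(X,X)$.

\begin{definition}[Strict (pre)-dissipativity]
Let $\lambda\in C^1(X,\mathbb R)$ be bounded on bounded sets. Problem \eqref{OCP} is \emph{strictly pre-dissipative} at the equilibrium $(x_e,u_e)$ on $\mathcal X\times\mathcal U\subset D(A)\times U$ with storage function $\lambda$ if there is a continuous, strictly increasing $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$ such that
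\begin{equation}\label{eq:diss}
\tilde\ell(x,u):=\ell(x,u)-\ell(x_e,u_e)-D\lambda(x)(Ax+Bu)\ \ge\ \alpha(\|x-x_e\|)
\end{equation}
for all $(x,u)\in\mathcal X\times\mathcal U$. It is \emph{strictly dissipative} if moreover $\lambda$ is bounded from below.
\end{definition}

For a self-adjoint $P\in L(X,X)$ and $q\in X$ we write
\[
\lambda_{P,q}(x)=\langle x,Px\rangle+\langle q,x\rangle .
\]
This function is $C^1$ and bounded on bounded sets, with $D\lambda_{P,q}(x)z=\langle 2Px+q,z\rangle$. The ellipticity condition of \cite{GrMS21} asks for an $m>0$ with
\begin{equation}\label{eq:ell}
\|Cx\|^2-2\langle Px,Ax\rangle\ \ge\ m\|x\|^2\qquad\text{for all }x\in D(A).
\end{equation}
The left-hand side is $\langle(Q-A^*P-PA)x,x\rangle$, written so that $Px$ need not lie in $D(A^*)$.

\section{A direct proof of the ellipticity condition}\label{sec:ell}

\begin{theorem}\label{thm:main}
Let $0\in\rho(A)$ and let $P\in L(X,X)$ be self-adjoint.
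\begin{enumerate}
\item[(a)] Suppose that, for some $q\in X$, problem \eqref{OCP} is strictly pre-dissipative at an equilibrium $(x_e,u_e)$ with storage function $\lambda_{P,q}$, on $D(A)\times U$ or merely on $D(A)\times\{u_e\}$. Then \eqref{eq:ell} holds for some $m>0$.
\item[(b)] Conversely, suppose that \eqref{eq:ell} holds with $m>0$. Then there are an equilibrium $(x_e,u_e)$ and $p\in X$, both independent of $P$, such that \eqref{OCP} is strictly pre-dissipative at $(x_e,u_e)$ with storage function $\lambda_{\gamma P,q}$, $q=p-2\gamma Px_e$,
\begin{itemize}
\item on $D(A)\times\{u_e\}$ for $\gamma=1$, and
\item on $D(A)\times U$ for every $\gamma\in(0,1]$ with $\gamma\|PB\|^2<mc_R$.
\end{itemize}
If in addition $\langle Px,x\rangle\ge c\|x\|^2$ on $X$ for some $c>0$, then the problem is strictly dissipative in both cases.
\end{enumerate}
\end{theorem}

\begin{proof}
For $(y,w)\in D(A)\times U$ put
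\[
h_P(y,w)=\|Cy\|^2+\langle w,Rw\rangle-2\langle Py,Ay+Bw\rangle ,
\]
so that \eqref{eq:ell} reads $h_P(y,0)\ge m\|y\|^2$. For any equilibrium and $\lambda=\lambda_{P,q}$, multiplying out gives
\begin{equation}\label{eq:exp}
\begin{split}
\tilde\ell(x_e+y,u_e+w)=h_P(y,w)&+\langle 2Qx_e+s,y\rangle+\langle 2Ru_e+v,w\rangle\\
&-\langle 2Px_e+q,Ay+Bw\rangle .
\end{split}
\end{equation}

(a) Let $y\in D(A)$ with $\|y\|=1$, and average \eqref{eq:diss} over the two points $(x_e\pm y,u_e)$. The linear terms in \eqref{eq:exp} cancel, leaving $h_P(y,0)\ge\alpha(1)$. By homogeneity, \eqref{eq:ell} holds with $m=\alpha(1)>0$.

(b) Let $G=-A^{-1}B$. The bounded self-adjoint operator $R+G^*QG\ge c_RI$ is invertible, so we can define
\begin{equation}\label{eq:formula}
u_e=-\tfrac12(R+G^*QG)^{-1}(v+G^*s),\qquad x_e=Gu_e,\qquad p=(A^{-1})^*(2Qx_e+s).
\end{equation}
Then $(x_e,u_e)$ is an equilibrium, and the formula for $u_e$ says that $2Ru_e+v=-G^*(2Qx_e+s)$. Hence
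\begin{equation}\label{eq:lin}
\langle p,Ay+Bw\rangle=\langle 2Qx_e+s,\,y-Gw\rangle=\langle 2Qx_e+s,y\rangle+\langle 2Ru_e+v,w\rangle .
\end{equation}
Apply \eqref{eq:exp} with $\gamma P$ in place of $P$ and $q=p-2\gamma Px_e$. By \eqref{eq:lin} the linear terms vanish, and
\begin{equation}\label{eq:pure}
\tilde\ell(x_e+y,u_e+w)=h_{\gamma P}(y,w).
\end{equation}
For $\gamma=1$ and $w=0$ this gives \eqref{eq:diss} with $\alpha(r)=mr^2$. For $\gamma\in(0,1]$ and arbitrary $w$, we use $\|Cy\|^2\ge\gamma\|Cy\|^2$ and \eqref{eq:ell}, and then complete the square in $\|w\|$:
\begin{equation}\label{eq:est}
h_{\gamma P}(y,w)\ \ge\ \gamma m\|y\|^2-2\gamma\|PB\|\,\|y\|\,\|w\|+c_R\|w\|^2\ \ge\ \mu\|y\|^2,
\end{equation}
where $\mu=\gamma(m-\gamma\|PB\|^2/c_R)$. If $\gamma\|PB\|^2<mc_R$, then $\mu>0$ and \eqref{eq:diss} holds on $D(A)\times U$ with $\alpha(r)=\mu r^2$.

Finally, $P\ge cI$ implies $\lambda_{\gamma P,q}(x)\ge\gamma c\|x\|^2-\|q\|\,\|x\|\ge-\|q\|^2/(4\gamma c)$.
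\end{proof}

\begin{remark}[When rescaling is unnecessary]\label{rem:riccati}
Let $0\in\rho(A)$. Problem \eqref{OCP} is strictly pre-dissipative on $D(A)\times U$ with storage function $\lambda_{P,q}$, for some $q$ and some equilibrium, if and only if $h_P(y,w)\ge m\|y\|^2$ on $D(A)\times U$ for some $m>0$. Necessity follows by averaging over $\pm(y,w)$ as in (a), and sufficiency is \eqref{eq:pure} with $\gamma=1$. The minimum of $h_P(y,\cdot)$ is attained at $w=R^{-1}B^*Py$, so the condition is
\[
\|Cy\|^2-2\langle Py,Ay\rangle-\langle B^*Py,R^{-1}B^*Py\rangle\ \ge\ m\|y\|^2\qquad\text{for all }y\in D(A).
\]
This is a strict form of the Riccati inequality familiar from \cite{Will71}.
\end{remark}

\section{Strict dissipativity from detectability}\label{sec:det}

The pair $(A,C)$ is \emph{exponentially detectable} if, for some $L\in L(Y,X)$, the operator $A+LC$ with domain $D(A)$ generates an exponentially stable semigroup $(S(t))_{t\ge0}$.

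Part (a) of the next theorem is the second result of \cite{GrMS21} without its spectral assumptions, as obtained in \cite[Theorem~17]{GrPS22}. We use the same operator as \cite{GrPS22}, namely the classical solution of the Lyapunov equation for $A+LC$, cf.\ \cite[Theorem~5.1.3]{CurZ95}. We absorb the injection term directly into $\|Cx\|^2$, a device known from Lyapunov functions for output-to-state stability; see \cite{SonW97}, and \cite{ChMW26} for a related construction in Banach spaces.

Part (b) needs a separate argument, because this operator may fail to satisfy $P\ge cI$. For this reason the theorems of \cite{GrMS21,GrPS22} lead from detectability alone only to strict pre-dissipativity, cf.\ the range condition in \cite[Corollary~14]{GrPS22}.

\begin{theorem}\label{thm:det}
Let $(A,C)$ be exponentially detectable.
\begin{enumerate}
\item[(a)] There is a self-adjoint $P\in L(X,X)$ with $\langle Px,x\rangle>0$ for $x\ne0$ that satisfies \eqref{eq:ell} for some $m>0$.
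\item[(b)] If also $0\in\rho(A)$, then \eqref{OCP} is strictly dissipative on $D(A)\times U$ at the equilibrium given by \eqref{eq:formula}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Define $Wx=\int_0^\infty S(t)^*S(t)x\,dt$. This operator is bounded and self-adjoint, and $\langle Wx,x\rangle=\int_0^\infty\|S(t)x\|^2dt>0$ for $x\neq0$. For $x\in D(A)$,
\[
2\langle Wx,(A+LC)x\rangle=\int_0^\infty\frac{d}{dt}\|S(t)x\|^2\,dt=-\|x\|^2 .
\]
Choose $\varepsilon>0$ with $\varepsilon\|L^*W\|^2<1$ and set $P=\varepsilon W$. Then
\begin{align*}
\|Cx\|^2-2\langle Px,Ax\rangle
&=\|Cx\|^2+2\varepsilon\langle L^*Wx,Cx\rangle+\varepsilon\|x\|^2\\
&=\|Cx+\varepsilon L^*Wx\|^2-\varepsilon^2\|L^*Wx\|^2+\varepsilon\|x\|^2 ,
\end{align*}
which gives \eqref{eq:ell} with $m=\varepsilon(1-\varepsilon\|L^*W\|^2)$.

(b) Theorem~\ref{thm:main}(b) provides a storage function $\lambda$ for $D(A)\times U$ which, with $\delta=\gamma\varepsilon>0$, satisfies
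\[
\lambda(x_e+y)-\lambda(x_e)=\delta\langle y,Wy\rangle+\langle p,y\rangle .
\]
We show that it is bounded from below. Put $g=p-(2Qx_e+s)-C^*L^*p$. By \eqref{eq:lin} with $w=0$, we have $\langle p,z-(A+LC)z\rangle=\langle g,z\rangle$ for all $z\in D(A)$. For $y\in D(A)$ it follows that
\[
\langle p,y\rangle=-\int_0^\infty\frac{d}{dt}\Big(e^{-t}\langle p,S(t)y\rangle\Big)dt=\int_0^\infty e^{-t}\langle g,S(t)y\rangle\,dt .
\]
Completing the square under the integral, we obtain
\begin{align*}
\lambda(x_e+y)-\lambda(x_e)&=\int_0^\infty\Big(\delta\|S(t)y\|^2+e^{-t}\langle g,S(t)y\rangle\Big)dt\\
&\ge-\int_0^\infty\frac{e^{-2t}\|g\|^2}{4\delta}\,dt=-\frac{\|g\|^2}{8\delta}.
\end{align*}
Since $\lambda$ is continuous and $D(A)$ is dense, this bound holds for all $y\in X$.
\end{proof}

\begin{remark}[Closed range]
In both theorems the hypothesis $0\in\rho(A)$ serves only to find an equilibrium and a vector $p$ for which the two outer members of \eqref{eq:lin} agree. Assume instead, as in \cite{GrPS22}, that the closed, densely defined operator $F(y,w)=Ay+Bw$ has closed range. Given \eqref{eq:ell}, the following condensed form of the argument in \cite[Lemma~10 and Theorem~11]{GrPS22} replaces \eqref{eq:formula}.

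On the closed subspace $\ker F$, the form $\|Cy\|^2+\langle w,Rw\rangle$ equals $h_{\gamma P}(y,w)$. It dominates $c_R\|w\|^2$ and, by \eqref{eq:est} with small $\gamma$, a positive multiple of $\|y\|^2$. It is therefore the square of an equivalent Hilbert norm on $\ker F$, and the Riesz theorem gives $(x_e,u_e)\in\ker F$ with $(2Qx_e+s,2Ru_e+v)\perp\ker F$. The closed range theorem \cite[Theorem~2.19]{Brez11} states that $(\ker F)^\perp=\operatorname{ran}F^*$, so this pair equals $F^*p$ for some $p$, as required. With this equilibrium, Theorems~\ref{thm:main} and~\ref{thm:det}(b) hold under the closed range hypothesis too.
\end{remark}

\section{Examples}\label{sec:ex}

We first show that the factor $\gamma$ cannot be omitted from Theorem~\ref{thm:main}(b). Take $X=U=Y=\mathbb R$, $A=-1$, $B=R=1$, $C=0$, $s=v=0$ and $P=3$. Then
\[
h_P(y,w)=w^2-6yw+6y^2 ,
\]
so \eqref{eq:ell} holds with $m=6$. However, for every $q$ and every equilibrium, \eqref{eq:exp} shows that the mean of $\tilde\ell$ over the two points $(x_e,u_e)\pm(t,2t)$ is $h_P(t,2t)=-2t^2$. Thus \eqref{eq:diss} fails for $\lambda_{P,q}$ in every neighborhood of the equilibrium.

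Next we consider the unstable heat equation of \cite[Section~5]{GrMS21}, for which $P$ can be written down. Let $X=L_2(0,1)$, $0<k<\pi^2$ and
\[
Ax=x''+kx,\qquad D(A)=\{x\in H^2(0,1)\mid x'(0)=x'(1)=0\}.
\]
Let $Cx=\langle\varphi,x\rangle$, where $\varphi\in X$ has integral one. The operator $A$ is self-adjoint with spectrum $\{k-n^2\pi^2\mid n=0,1,\dots\}$, so $0\in\rho(A)$. Write $x=a\mathbf 1+z$, where $\mathbf 1$ is the constant function and $z\perp\mathbf 1$, and set
\[
Px=\frac{a}{8k}\,\mathbf 1+\frac{\|\varphi\|^2+\frac14}{2(\pi^2-k)}\,z .
\]
For $x\in D(A)$ we have $A\mathbf 1=k\mathbf 1$, $Az\perp\mathbf 1$ and $\langle z,Az\rangle\le-(\pi^2-k)\|z\|^2$. Moreover, $a=Cx-\langle\varphi,z\rangle$ gives $|Cx|^2\ge\frac12a^2-\|\varphi\|^2\|z\|^2$. Therefore
\[
|Cx|^2-2\langle Px,Ax\rangle\ \ge\ \tfrac12a^2-\|\varphi\|^2\|z\|^2-\tfrac14a^2+\big(\|\varphi\|^2+\tfrac14\big)\|z\|^2=\tfrac14\|x\|^2 .
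\]
Since $P\ge cI$ for some $c>0$, Theorem~\ref{thm:main} yields strict dissipativity on $D(A)\times U$ for all $B$, $R$, $s$ and $v$ as in Section~\ref{sec:setting}.

\section{Conclusion}\label{sec:con}

For a boundedly invertible generator, the ellipticity criterion follows from the expansion \eqref{eq:exp}, the formula \eqref{eq:formula} and the estimate \eqref{eq:est}. The formula handles the linear terms of the cost once for all $P$, and the estimate handles the coupling between state and control. The rescaling in the latter step can be omitted exactly under the Riccati inequality of Remark~\ref{rem:riccati}. Exponential detectability gives ellipticity without any spectral analysis, and it gives strict dissipativity when $A$ is boundedly invertible or, more generally, $[A\ B]$ has closed range. Our arguments use that $B$ and $C$ are bounded, so boundary control and boundary observation are not covered.

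\end{document}
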